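# The Price of the Bellman Principle in Robust Search with Multiple Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

A search algorithm can return a path only if it has kept all the prefixes of that path. We ask how much robustness this constraint costs when arc costs depend on $m$ scenarios and at most $k$ paths are kept per node. The kept paths must approximate the Lorenz vectors of all paths at every node, as is necessary when the goal is not known in advance. In the worst case over finite acyclic graphs of arbitrary size with nonnegative costs, we prove that a factor $\Omega((m/\ln km)^{1/3})$ is lost, however the paths are selected. A constant factor therefore requires $2^{\Omega(m)}$ labels per node, although $O(m\log m)$ paths per node achieve the factor 4 if prefixes need not be kept. Conversely, we give a pruning rule for acyclic graphs that loses only $O(\sqrt{m\log m})$ with a number of labels per node polynomial in $m$ and independent of the graph. The exact exponent, between $1/3$ and $1/2$, is left open.

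## 1 INTRODUCTION

Search in state space graphs owes its efficiency to the Bellman principle: with scalar costs, one best subpath per node is all that has to be remembered. When costs depend on $m$ scenarios, Perny and Spanjaard (2003) justify axiomatically the use of Lorenz dominance to compare paths. They also observe that this relation violates the Bellman principle. Their algorithm therefore compares subpaths at the same node by Pareto dominance, as in multiobjective $A^*$ (Stewart and White, 1991), and may store exponentially many of them. Later work turns to approximation in several ways:

• *rounding the costs:* for fixed $m$, a factor $1+\varepsilon$ is achievable in polynomial time (Aissi et al., 2007; Tsaggouris and Zaroliagis, 2009). The number of labels per node in these schemes is exponential in $m$ and grows with the graph. For two cost functions, near-linear time has recently been reached (Ashvinkumar, 2026).

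• *merging scenarios:* one scalar search gives a factor $m$ for every ordered weighted average (OWA) with nonincreasing weights (Kasperski and Zieliński, 2015). Merging the scenarios in groups of size $\rho$ loses a factor $\rho$ (Chassein et al., 2018), but leaves a problem whose cost is exponential in $m/\rho$.

• *using global relaxations:* for the worst-case cost in a graph with $n$ nodes, linear programming gives a factor $\tilde O(\sqrt n)$ in polynomial time (Kasperski and Zieliński, 2025) and $O(\log n\log m)$ in quasi-polynomial time (Li et al., 2024). Makarychev et al. (2024) treat $\ell_p$ norms. These algorithms do not proceed by extending and pruning labels.

• *summarizing the solutions:* polynomially many solutions in $m$ approximate all such OWA criteria within a constant factor (Chakrabarty and Swamy, 2019; Gupta et al., 2023).

The last fact suggests that a few well-chosen labels per node should suffice. The difficulty is that losses at successive nodes accumulate.

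**Example 1.** *Take nodes $v_0,\dots,v_m$, and let $e_t$ be the $t$-th unit vector. The arc from $v_{t-1}$ to $v_t$ costs $e_t$. For $1\le t<m$, a shortcut from $v_0$ to $v_t$ costs $(1-\varepsilon)t\,e_{t+1}$. Suppose that Lorenz-dominated subpaths are pruned. At each intermediate node only the shortcut survives. The path returned at $v_m$ costs almost $m$ in the last scenario, whereas the path without shortcuts costs 1 in every scenario.*

Could a better rule, with more labels, avoid this loss? To our knowledge, the trade-off between the number of scenarios, the number of labels and the loss has not been studied. We consider finite acyclic graphs of arbitrary size, and searches that must succeed at every node. We show:

• that every selection of $k$ labels per node loses a factor $\Omega((m/\ln km)^{1/3})$ in the worst case. For the Lorenz components of rank $j\ge m^{2/3}(\ln km)^{1/3}$ the loss is $\Theta(m/j)$, which one label already attains;

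• that $O(m^4\log m)$ labels per node suffice for a factor $O(\sqrt{m\log m})$, and that $k\ge(2m+1)^6$ labels suffice for a factor $O(1+\ln m\,\sqrt{m/\ln k})$.

Both results concern the number of labels, not running time, and the lower bound uses no complexity assumption.

Section 2 defines the price of the Bellman principle. Section 3 proves the lower bounds, and Section 4 presents the pruning rule and its analysis.

## 2 DEFINING THE PRICE OF THE BELLMAN PRINCIPLE

A *graph* is a finite acyclic directed graph with a source node. Parallel arcs are allowed. Each arc has a cost vector in $\mathbb R_+^m$, where $m\ge2$. Paths start at the source, and the cost $c(P)$ of a path is the sum of the costs of its arcs.

**Definition 1.** *For $x\in\mathbb R_+^m$ with sorted components $x_{(1)}\ge\dots\ge x_{(m)}$, the* Lorenz vector *of $x$ has components $L_j(x)=x_{(1)}+\dots+x_{(j)}$. We write $L_j(P)$ for $L_j(c(P))$.*

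Note that $L_j(x)$ is nondecreasing in $j$ and $L_j(x)/j$ is nonincreasing. The paths that a label-based search extends or returns form a family with the following property.

**Prefix Closure.** Every prefix of a member of the family is a member of the family.

We call such a family a *Bellman family*, and its members *kept* paths. The *width* of a family is the largest number of its members that end at the same node. A shortest-path tree is a Bellman family of width 1.

**Definition 2.** *A family is* $\rho$-robust *if, for every path $P$, it contains a path $Q$ with the same last node such that $L_j(Q)\le\rho L_j(P)$ for all $j$.*

An OWA criterion with nonnegative nonincreasing weights is a nonnegative combination of the $L_j$. Hence a $\rho$-robust family approximates all these criteria within the factor $\rho$.

**Definition 3.** *The* price $\rho(m,k)$ *is the infimum of the numbers $\rho$ such that every graph with $m$ scenarios has a $\rho$-robust Bellman family of width at most $k$. The price $\rho_j(m,k)$ is defined in the same way, with the inequality of Definition 2 required only for the component $j$.*

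The family may depend on the whole graph, but it must serve every node. Lower bounds on the price thus apply to all searches that do not know the goal when they prune. They do not cover pruning based on heuristic information about a given goal.

Let $\delta(v)$ be the least total cost $L_m(P)$ of a path to $v$, and fix a shortest-path tree for the total cost. If $Q$ is the tree path to the last node of $P$, then $L_j(Q)\le L_m(Q)\le L_m(P)\le (m/j)L_j(P)$. Therefore
$$1\le\rho_j(m,k)\le m/j,\qquad \rho_j(m,k)\le\rho(m,k)\le m. \tag{1}$$

Without Prefix Closure, much more is possible. The next statement is the standard rounding argument behind the summaries cited above, included for comparison.

**Proposition 1.** *Every graph has a 4-robust family of width $O(m\log m)$, not necessarily closed under prefixes.*

**Proof.** Fix a node $v$. Its tree path serves all paths $P$ with $L_1(P)\ge\delta(v)$. The other paths satisfy $\delta(v)/m\le L_1(P)<\delta(v)$. Classify them by the integers $\lceil\log_2L_j(P)\rceil$ for $j=1,2,4,\dots$ The first integer takes $O(\log m)$ values, and each subsequent one exceeds its predecessor by 0 or 1. There are thus $O(m\log m)$ classes, and we keep one path from each. If $P$ and $Q$ are in the same class and $j'$ is the largest power of two not exceeding $j$, then $L_j(Q)\le2L_{j'}(Q)\le4L_{j'}(P)\le4L_j(P)$. □

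## 3 LOWER BOUNDS

### 3.1 SEARCH WITH FEW LABELS

To defeat a family chosen with full knowledge of the graph, we use a graph that contains all possible ways of merging subpaths.

**Definition 4.** *Given a finite set $C\subset\mathbb R_+^m$ and an integer $T$, the* universal graph $U(C,T)$ *has layers $0,\dots,T$. Layer 0 consists of the source. Layer $t+1$ has one node for every nonempty set $X$ of pairs $(v,c)$, with $v$ in layer $t$ and $c\in C$. For each $(v,c)\in X$, this node receives an arc of cost $c$ from $v$.*

**Proposition 2.** *We have $\rho_1(m,k)\ge\lfloor m/k\rfloor$. In particular $\rho(m,1)=m$.*

**Proof.** Assume $T=\lfloor m/k\rfloor\ge1$, and fix a Bellman family of width at most $k$ in $U(\{0,1\}^m,T)$. For $t\le T$ and every nonempty set $A$ of at least $kt$ scenarios, we construct a node $v_t(A)$ of layer $t$ such that:

(i) every kept path to $v_t(A)$ costs at least $t$ in some scenario of $A$;

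(ii) for every $B\subseteq A$ with $|B|\ge kt$, some path to $v_t(A)$ has a 0–1 cost vector supported in $B$.

Let $v_0(A)$ be the source. Given the nodes of layer $t$, choose for each $B$ with $|B|\ge k(t+1)$ a set $S_B\subseteq B$ of at most $k$ scenarios that contains a witness of (i) for each kept path to $v_t(B)$. Let $v_{t+1}(A)$ be the node defined by the pairs $(v_t(B),\mathbf 1_{S_B})$, for $B\subseteq A$ with $|B|\ge k(t+1)$.

Property (i) follows from Prefix Closure. For (ii), take a path to $v_t(B)$ with 0–1 cost supported in $B\setminus S_B$, and append the arc of cost $\mathbf 1_{S_B}$. The node $v_T(\{1,\dots,m\})$ gives the bound, and (1) gives equality for $k=1$. □

### 3.2 SEARCH WITH MANY LABELS

The preceding argument spends one scenario per label at each step, so it says nothing for $k\ge m$. The next theorem applies even when $k$ is exponential in $m$.

**Theorem 1.** *Let $q\ge2$, $d$ and $k$ be positive integers with*
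$$d>5100\,q^2\ln(80kq^2),$$
*and let $m\ge qd$. There is a graph with $m$ scenarios such that, for every Bellman family of width at most $k$, some node $v$ has the following properties:*

*(i) some path to $v$ costs at most 1 in every scenario;*

*(ii) every kept path $Q$ to $v$ satisfies $L_j(Q)\ge\frac q8\min\{j,d\}$ for all $j$.*

We arrange the scenarios on $d$ circles, with $q$ scenarios and one pointer on each circle. An arc charges the scenarios under the pointers, and then every pointer moves one small step left or right. If the pointers turn steadily, the cost is spread evenly. If they stay in the same region, it accumulates on a few scenarios.

Most choices of directions are almost orthogonal to the direction that would help a given label, and such steps have little effect on it. Besicovitch's solution of the lion and man problem rests on a similar observation about orthogonal steps (Littlewood, 1953). We discard the directions that help some kept label, and show that a steadily turning path survives.

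Put $\ell=80q$ and $T=q\ell=80q^2$. Index $qd$ of the scenarios by pairs $(a,i)\in\{1,\dots,d\}\times\mathbb Z_q$. The other scenarios always cost 0. A pointer at $\theta\in\mathbb R/T\mathbb Z$, with $i\ell\le\theta\le(i+1)\ell$, gives the weights
$$\cos^2\frac{\pi(\theta-i\ell)}{2\ell}\quad\text{and}\quad\sin^2\frac{\pi(\theta-i\ell)}{2\ell}$$
to the scenarios $i$ and $i+1$ of its circle, and weight 0 to the others. For pointer positions $g\in\mathbb Z_T^d$, let $\varphi(g)\in[0,1]^m$ be the resulting weight vector. Then
$$\sum_{a,i}\varphi_{a,i}(g)=d,\qquad\sum_{a,i}\varphi_{a,i}(g)^2\ge d/2. \tag{2}$$
For a cost vector $y\in\mathbb R_+^m$, we measure the cost lying under the pointers by
$$V(y,g)=\sum_{a,i}\min\{y_{a,i},2q\}\,\varphi_{a,i}(g).$$

**Lemma 1.** *For all $y$ and $g$,*
$$V\big(y+\varphi(g)/\ell,\,g\big)\ge\min\Big\{V(y,g)+\frac d{4\ell},\ \frac{qd}4\Big\}.$$

**Proof.** Since $V$ is nondecreasing in $y$, we may assume $V(y,g)<qd/4$. The scenarios with $y_{a,i}\ge q$ then have total weight less than $d/4$. By (2), the squared weights of the other scenarios add up to at least $d/4$. Each of these other scenarios stays below the cap $2q$, so it increases $V$ by $\varphi_{a,i}(g)^2/\ell$. □

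**Lemma 2.** *For all $y$ and $g$, if $u$ is uniform in $\{-1,1\}^d$, then*
$$\Pr\Big[V(y,g+u)<V(y,g)-\frac d{8\ell}\Big]\le\exp\Big(-\frac d{5100q^2}\Big).$$

**Proof.** Write $V(y,g)=\sum_af_a(g_a)$, where $f_a(\theta)$ is the contribution of circle $a$ with its pointer at the real position $\theta$. On $[i\ell,(i+1)\ell]$ we have $f_a(\theta)=A+B\cos^2(\pi(\theta-i\ell)/2\ell)$ with $|B|\le2q$. The derivative vanishes at both ends of this interval. Thus $f_a$ is continuously differentiable, $|f_a'|\le\pi q/\ell$, and $f_a'$ is Lipschitz with constant $\pi^2q/\ell^2$.

Since $\pi^2q/(2\ell^2)\le1/(16\ell)$, Taylor's formula gives
$$V(y,g+u)\ge V(y,g)+\sum_au_af_a'(g_a)-\frac d{16\ell}.$$
Hoeffding's inequality states that $\Pr[\sum_a u_a\beta_a<-h]\le\exp(-h^2/(2\sum_a\beta_a^2))$ for $h>0$. Taking $h=d/(16\ell)$ gives the bound $\exp(-d/(512\pi^2q^2))$, and $512\pi^2<5100$. □

**Proof of Theorem 1.** Take $U(C,T)$ with $C=\{\varphi(g)/\ell:g\in\mathbb Z_T^d\}$, and fix a Bellman family of width at most $k$.

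We select nodes $v_t(g)$ in layer $t$. They need not be distinct, and they may be undefined for some $g$. For every $g$, let $v_0(g)$ be the source. For $u\in\{-1,1\}^d$, call $(g,u)$ *safe at time $t$* if $v_t(g)$ is defined and every kept path $Q$ to $v_t(g)$ satisfies
$$V(y,g+u)\ge V(y,g)-\frac d{8\ell},\qquad\text{where }y=c(Q)+\varphi(g)/\ell.$$
Let $v_{t+1}(g')$ be the node defined by the set
$$\big\{(v_t(g),\varphi(g)/\ell):\ (g,u)\text{ is safe at time }t\text{ and }g+u=g'\big\},$$
provided this set is nonempty.

*All kept paths are bad.* We claim that every kept path $Q$ to $v_t(g)$ satisfies
$$V(c(Q),g)\ge\frac{td}{8\ell}. \tag{3}$$
This is clear for $t=0$. By Prefix Closure, a kept path to $v_{t+1}(g')$ has cost $y=c(Q)+\varphi(g)/\ell$, where $Q$ is a kept path to $v_t(g)$ and $(g,u)$ is a safe pair with $g+u=g'$. Since $t+2\le2q\ell$, Lemma 1 and the induction hypothesis give $V(y,g)\ge(t+2)d/(8\ell)$. Safety then gives $V(y,g')\ge(t+1)d/(8\ell)$, which proves (3).

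The vector $\varphi(g)$ has components in $[0,1]$ with sum $d$, so $L_d(y)\ge V(y,g)$. Every kept path $Q$ to a node $v_T(g)$ therefore has $L_d(Q)\ge qd/8$. This implies (ii), by the monotonicity of $L_j$ and of $L_j/j$.

*A good path exists.* Choose $g_0\in\mathbb Z_T^d$ and $u\in\{-1,1\}^d$ uniformly and independently, and put $g_t=g_0+tu$. For each $t$, the position $g_t$ is independent of $u$. Conditionally on $g_t$, there are at most $k$ kept paths to $v_t(g_t)$, and Lemma 2 applies to each of them. So the probability that $v_t(g_t)$ is defined but $(g_t,u)$ is not safe at time $t$ is at most $k\exp(-d/(5100q^2))$.

By hypothesis, this is less than $1/T$. Some choice of $(g_0,u)$ thus avoids the event for all $t<T$. By induction on $t$, the nodes $v_0(g_0),\dots,v_T(g_T)$ are then all defined, and they lie on a path of cost
$$\frac1\ell\sum_{t=0}^{T-1}\varphi(g_0+tu).$$
Along this path each pointer visits every element of $\mathbb Z_T$ once. By rotational symmetry, the $q$ scenarios of a circle receive equal costs, and these add up to $T/\ell=q$. Each of them costs 1, so $v=v_T(g_T)$ satisfies (i) as well. □

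**Corollary 1.** *For all $m\ge2$, $k\ge1$ and $1\le j\le m$,*
$$\rho_j(m,k)\ge\min\Big\{\frac1{400}\Big(\frac m{\ln km}\Big)^{1/3},\ \frac m{16j}\Big\}.$$
*In particular $\rho(m,k)\ge\frac1{400}(m/\ln km)^{1/3}$. Moreover, if $j\ge m^{2/3}(\ln km)^{1/3}$, then*
$$\frac m{400j}\le\rho_j(m,k)\le\frac mj.$$

**Proof.** Let $R=(m/\ln km)^{1/3}$ and $q=\lfloor R/25\rfloor$. If $q\le1$, the claimed bound is less than 1. Otherwise put $d=\lfloor m/q\rfloor$. Then $80q^2\le m$ and $d\ge m/(2q)\ge\frac12 25^3q^2\ln km$, so Theorem 1 applies. It gives $\rho_j(m,k)\ge\min\{q/8,\,qd/(8j)\}$, where $q\ge R/50$ and $qd\ge m/2$. The second statement is the case $j=1$. In the last statement $R\ge m/j$, and the upper bound is (1). □

A guarantee $\rho$ thus requires $k\ge m^{-1}\exp(m/(400\rho)^3)$ labels per node. By Proposition 1, for $\rho\ge4$ this exponential requirement is due to Prefix Closure alone.

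The universal graph is very large, but less is needed against a fixed deterministic rule whose decision at a node depends only on the part of the graph upstream of that node. All predecessors of a selected node are selected, so such a rule behaves identically on the subgraph formed by the nodes $v_t(g)$. This subgraph has at most $1+T^{d+1}$ nodes. For fixed $q$ and the least admissible $d$, this number is polynomial in $k$.

## 4 SEARCH WITH POLYNOMIALLY MANY LABELS

We first treat the worst-case cost with a known scale, and then reduce Lorenz robustness to that case. The reduction adds a few scenarios, so we denote the number of scenarios by $M\ge2$ in the first two subsections.

### 4.1 ALGORITHM

The rule evaluates convex combinations of labels, and keeps a label when it takes part in a good combination. Costs are first exponentiated, as in online load balancing (Aspnes et al., 1997), so that a good combination necessarily contains a good path. Fix an integer $s\ge1$ and put $\eta=\sqrt{s\ln M/(1536M)}$.

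**Labels:** the *image* of a path $Q$ is the vector $y(Q)=(e^{\eta c_1(Q)},\dots,e^{\eta c_M(Q)})$.

**Criteria:** a sequence $I\in\{0,1,\dots,M\}^s$ defines a weight vector $w_I\in\mathbb R^M$. Its component $j$ is $2^{-n_j}$, where $n_j$ is the number of occurrences of $j$ in $I$. Entries equal to 0 have no effect. There are $\binom{M+s}s$ distinct weight vectors.

**Priority:** nodes are treated in topological order, and the empty path is kept at the source. The *candidates* at another node are the kept paths to its predecessors, extended by one arc.

**Pruning:** for each weight vector $w=w_I$, minimize $\sum_jw_jy_j^2$ over the convex hull of the images of the candidates. By Carathéodory's theorem, the minimizer is a convex combination of at most $M+1$ images. Keep the corresponding candidates, and prune those not kept for any $w_I$.

**Theorem 2.** *In any graph with $M$ scenarios, this rule produces a Bellman family of width at most $(M+1)\binom{M+s}s$. If some path to a node costs at most 1 in every scenario, then some kept path to that node costs at most*
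$$\rho_0=32+79\sqrt{M\ln M/s}$$
*in every scenario.*

### 4.2 ANALYSIS

Let $K\subset(0,\infty)^M$ be a nonempty compact convex set, and let $w$ be a positive weight vector. Let $F_w(K)$ be the minimum of $\sum_jw_jy_j^2$ over $K$, and let $y^w$ be the unique minimizer. Write $w/j$ for the vector obtained from $w$ by halving component $j$. Define the *share* and the *gain* of scenario $j$ by
$$p_j(w)=\frac{w_j(y_j^w)^2}{F_w(K)},\qquad\gamma_j(w)=\ln\frac{F_w(K)}{F_{w/j}(K)}.$$
The shares add up to 1. The purpose of taking convex hulls is to bound the gains by the shares.

**Lemma 3.** *For all scenarios $i$ and $j$,*
$$\tfrac12p_i(w)\le\gamma_i(w)\le2p_i(w)\qquad\text{and}\qquad p_j(w/i)\le4p_j(w)+16p_i(w).$$
*In particular $\sum_i\gamma_i(w)\le2$.*

**Proof.** After rescaling the coordinates we may assume $w=\mathbf 1$ and $F_w(K)=1$. Put $y=y^w$, $z=y^{w/i}$, $h=z-y$ and $F=F_{w/i}(K)=\|z\|^2-z_i^2/2$. Then $p_j(w)=y_j^2$ and $F\ge\|z\|^2/2\ge1/2$.

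As $y$ is the point of least Euclidean norm in the convex set $K$, we have $\langle y,h\rangle\ge0$, and so $\|z\|^2\ge1+\|h\|^2$. Using also $y$ as a competitor for $F$, we get
$$1+\|h\|^2-\tfrac12(y_i+h_i)^2\ \le\ F\ \le\ 1-\tfrac12y_i^2. \tag{4}$$
The right inequality gives $\gamma_i(w)\ge y_i^2/2$. The left one gives $F\ge1-y_i^2$, whence $\gamma_i(w)\le(1-F)/F\le2y_i^2$.

Comparing the two ends of (4) gives $\|h\|^2\le y_ih_i+h_i^2/2$, so $\|h\|\le2y_i$. Finally, $p_j(w/i)\le z_j^2/F\le4y_j^2+4h_j^2\le4y_j^2+16y_i^2$. □

We now define a potential, which is used only in the analysis. Put $b=16\eta/s$ and $\tau=8b$, and let
$$\mathcal A=\Big\{\alpha\in[0,1]^M:\ \sum_j\alpha_j\le\frac1{2b}\Big\}.$$
Given $x\in[0,1]^M$ and $\alpha\in\mathcal A$, define a probability distribution $\mu$ on $\{0,\dots,M\}$ by $\mu_j=b(1+x_j)\alpha_j$ for $j\ge1$, with the remaining mass on 0. Note that $\mu_j\le2b$ for $j\ge1$. Let $I$ consist of $s$ independent draws from $\mu$, and let $|I|$ be its number of nonzero entries. Set
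$$\Psi(K,x)=\min_{\alpha\in\mathcal A}\ \mathbb E\big[\ln F_{w_I}(K)+\tau|I|\big].$$

The vector $x$ will be the cost of a prefix of a good path. As $x_j$ grows, the potential may discount scenario $j$ more often. The next lemma shows that this discount pays for nearly all the growth of the images.

**Lemma 4.** *Let $c\in\mathbb R_+^M$ with $x,\,x+c\in[0,1]^M$. Put $K_\theta=\{(y_je^{\eta\theta c_j})_j:y\in K\}$. Then*
$$\Psi(K_1,x+c)\le\Psi(K,x)+\frac{3072\,\eta^2}s\sum_jc_j.$$

**Proof.** Let $\psi(\theta)=\Psi(K_\theta,x+\theta c)$. It is the minimum of a smooth function of $\theta$, of $\alpha$, and of one point of $K$ for each sequence $I$. The minimum is taken over a fixed compact set, so $\psi$ is continuous. It therefore suffices to bound its upper right derivative at every $\theta\in[0,1)$.

Fix $\theta$ and an optimal $\alpha$. Below, shares and gains refer to $K_\theta$. Let $J$ consist of $s-1$ independent draws from $\mu$, and put $\Gamma_j=\mathbb E\,\gamma_j(w_J)$. By Lemma 3, $\Gamma_j\ge0$ and $\sum_j\Gamma_j\le2$. When mass is moved from $\mu_0$ to $\mu_j$, the expectation defining $\Psi$ changes at the rate
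$$s\,\mathbb E\big[\ln F_{w_J/j}(K_\theta)-\ln F_{w_J}(K_\theta)+\tau\big]=-s(\Gamma_j-\tau). \tag{5}$$

By optimality, $\Gamma_j<\tau$ forces $\alpha_j=0$. At most $2/\tau=1/(4b)$ indices have $\Gamma_j\ge\tau$, so the constraint on $\sum_j\alpha_j$ is slack. Optimality then shows that $\Gamma_j>\tau$ forces $\alpha_j=1$. In all cases,
$$\alpha_j(\Gamma_j-\tau)\ge\Gamma_j-\tau. \tag{6}$$
Next, write $I$ as $J$ followed by one more draw. Lemma 3 gives
$$\mathbb E\,p_j(w_I)\le\mathbb E\Big[4p_j(w_J)+16\sum_{i\ge1}\mu_i\,p_i(w_J)\Big]\le8\Gamma_j+32b. \tag{7}$$

Now let $\theta$ increase while we freeze $\alpha$ and the points of $K$ that correspond to the minimizers $y^{w_I}$. This defines a differentiable upper bound on $\psi$ that touches it at the fixed value of $\theta$. Its derivative there has one term for the motion of the points and one, given by (5), for the change in $\mu$:
$$\sum_jc_j\Big(2\eta\,\mathbb E\,p_j(w_I)-sb\,\alpha_j(\Gamma_j-\tau)\Big).$$
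By (6), (7) and $sb=16\eta$, the coefficient of $c_j$ is at most
$$2\eta(8\Gamma_j+32b)-16\eta(\Gamma_j-8b)=192\eta b=3072\eta^2/s.\qquad\square$$

**Proof of Theorem 2.** Prefix Closure and the width bound hold by construction. Let $P$ be a path with $c(P)\in[0,1]^M$. For a node $v$ of $P$, let $x^v$ be the cost of $P$ up to $v$, and let $K^v$ be the convex hull of the images of the kept paths to $v$. At the source, the choice $\alpha=0$ shows that $\Psi\le\ln M$.

Consider an arc of $P$ from $v$ to $v'$ with cost $c$, and apply Lemma 4 with $K=K^v$. The set $K_1$ is contained in the convex hull of the images of the candidates at $v'$, and pruning preserves the minimum of every criterion. Hence $F_{w_I}(K^{v'})\le F_{w_I}(K_1)$ for all $I$, and $\Psi(K^{v'},x^{v'})\le\Psi(K_1,x^{v'})$. Summing along $P$, we obtain at its last node $v$
$$\Psi(K^v,x^v)\le\ln M+3072\eta^2M/s.$$

Whatever $\alpha$ is, each of the $s$ draws lowers the expectation of $\ln F$ by at most $\max_w\sum_{i\ge1}\mu_i\gamma_i(w)\le4b$. Thus
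$$\ln F_{\mathbf 1}(K^v)\le\Psi(K^v,x^v)+4sb\le\ln M+64\eta+3072\eta^2M/s.$$
The point of least norm in $K^v$ has coordinate sum at most $\sqrt{MF_{\mathbf 1}(K^v)}$. It is a convex combination of images, so the image of some kept path $Q$ satisfies the same bound. Taking logarithms,
$$\max_jc_j(Q)\le\frac{\ln M}\eta+32+\frac{1536\,\eta M}s=32+2\sqrt{1536M\ln M/s}\le\rho_0.\qquad\square$$

### 4.3 FROM THE WORST CASE TO LORENZ VECTORS

It remains to remove the knowledge of the scale and to control all Lorenz components with a single path. We guess the sorted cost vector at the ranks $1,2,4,\dots$, a device used by Chakrabarty and Swamy (2019), and encode the guess in additional scenarios.

**Theorem 3.** *Let $r=\lfloor\log_2m\rfloor$, $M=m+r+1$ and $s\ge1$, and let $\rho_0$ be as in Theorem 2. Every graph with $m$ scenarios has a $(1+12\rho_0)$-robust Bellman family of width at most*
$$1+8m^2\log_2(4m)\,(M+1)\binom{M+s}s.$$

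**Proof.** *Construction.* Keep the shortest-path tree for the total cost. For each $\lambda=2^n$ with $n\in\mathbb Z$, call a node *$\lambda$-active* if $\lambda<\delta(v)<2m\lambda$. A node is active for at most $\log_2(4m)$ values of $\lambda$.

Form a graph $G_\lambda$ on the $\lambda$-active nodes and a new source. Retain the arcs between active nodes. Replace each arc from a node $u$ with $\delta(u)\le\lambda$ to an active node by an arc of the same cost from the new source. A nonempty path of $G_\lambda$ is mapped to the original graph by placing the tree path to the corresponding node $u$ in front of it.

A *profile* is a sequence $t_0\ge\dots\ge t_r$ of elements of $\{\lambda,2\lambda,4\lambda,\dots,2^{r+2}\lambda\}$. There are $\binom{2r+3}{r+1}\le8m^2$ profiles. For each profile, replace every arc of $G_\lambda$ by parallel copies, one for each map $\kappa:\{1,\dots,m\}\to\{0,\dots,r\}$. If the arc costs $c$, its copy $\kappa$ receives the $M$ auxiliary costs
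$$\frac{c_i}{t_{\kappa(i)}}\quad(1\le i\le m),\qquad\frac1{2^at_a}\sum_{i:\kappa(i)=a}c_i\quad(0\le a\le r).$$
Run the rule of Subsection 4.1 on each of these graphs, and map the kept paths back. Together with the tree, they form a Bellman family of the stated width.

*Robustness.* Let $P$ be a path and $x=c(P)$. If $x=0$, the tree path suffices. Otherwise choose $\lambda$ with $\lambda\le L_m(x)/m<2\lambda$, so that $j\lambda\le L_j(x)$ for all $j$. Let $u$ be the last node of $P$ with $\delta(u)\le\lambda$. If $P$ ends at $u$, the tree path again suffices. If not, all later nodes of $P$ are $\lambda$-active, and the part of $P$ after $u$ is a path $P'$ of $G_\lambda$.

Let $t_a$ be the least power of two that is at least $\max\{\lambda,x_{(2^a)}\}$. This is a profile, since $x_{(1)}<2m\lambda<2^{r+2}\lambda$, and it satisfies $t_a\le\lambda+2x_{(2^a)}$. Rank the scenarios by decreasing $x_i$, and put $\kappa(i)=a$ when the rank of $i$ lies in $[2^a,2^{a+1})$. If we use the copy $\kappa$ of every arc of $P'$, all its auxiliary costs are at most 1.

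By Theorem 2, some kept path to the same node has all auxiliary costs at most $\rho_0$. Let $z$ be its cost in $G_\lambda$. Its arcs may use different maps. Write $z=\sum_az^a$, where $z^a$ collects the costs that these maps send to level $a$. Then
$$\sum_a\frac{z^a_i}{t_a}\le\rho_0\ \text{ for all }i,\qquad\sum_iz_i^a\le\rho_02^at_a\ \text{ for all }a.$$

Fix $j$, and let $h=\lfloor\log_2j\rfloor$. Use the second inequality for the levels $a<h$ and the first for the levels $a\ge h$. This gives
$$L_j(z)\le\rho_0\sum_{a<h}2^at_a+j\rho_0t_h\le2\rho_0\sum_{a\le h}2^at_a.$$
For $a\ge1$, the components of $x$ with ranks in $(2^{a-1},2^a]$ add up to at least $2^{a-1}x_{(2^a)}$. Hence $\sum_{a\le h}2^ax_{(2^a)}\le2L_j(x)$. Also $\sum_{a\le h}2^a\lambda\le2j\lambda\le2L_j(x)$. It follows that $\sum_{a\le h}2^at_a\le6L_j(x)$, and so $L_j(z)\le12\rho_0L_j(x)$. The tree path placed in front adds at most $\lambda\le L_j(x)$. □

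**Corollary 2.** *A width $O(m^4\log m)$ suffices for a factor $O(\sqrt{m\log m})$. More generally, there is an absolute constant $C$ such that, for all $m\ge2$ and $k\ge(2m+1)^6$,*
$$\frac1{400}\Big(\frac m{\ln km}\Big)^{1/3}\ \le\ \rho(m,k)\ \le\ C\Big(1+\ln m\,\sqrt{\frac m{\ln k}}\Big).$$

**Proof.** The first statement is Theorem 3 with $s=1$. Since $M\le2m$, the width in Theorem 3 is at most $(2m+1)^{s+5}$. Take $s=\lfloor\ln k/\ln(2m+1)\rfloor-5$, which is at least $\ln k/(7\ln(2m+1))$. The lower bound is Corollary 1. □

## 5 CONCLUSION

With many scenarios, the robust paths to a node have a small approximate summary, but these summaries cannot in general be obtained by extending one another. On acyclic graphs of arbitrary size, when every node must be served, one label per node loses exactly a factor $m$. A sufficiently large polynomial number of labels loses between $m^{1/3}$ and $m^{1/2}$, up to logarithmic factors, and a constant loss requires exponentially many labels.

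We have determined the price up to a constant factor for the Lorenz components of high rank, but not the exponent for the whole vector. This is the main open question. It would also be useful to extend the pruning rule to graphs with cycles, and to find out which kinds of heuristic information about the goal allow a search to escape Theorem 1.

## References

Aissi, H., Bazgan, C., and Vanderpooten, D. (2007). Approximation of min–max and min–max regret versions of some combinatorial optimization problems. *European Journal of Operational Research*, 179(2):281–290.

Ashvinkumar, V. (2026). A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.

Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3).

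Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*.

Chassein, A., Goerigk, M., Kasperski, A., and Zieliński, P. (2018). Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594.

Gupta, S., Moondra, J., and Singh, M. (2023). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Kasperski, A. and Zieliński, P. (2015). Combinatorial optimization problems with uncertain costs and the OWA criterion. *Theoretical Computer Science*, 565. arXiv:1305.5339.

Kasperski, A. and Zieliński, P. (2025). Approximating the shortest path problem with scenarios. *Theoretical Computer Science*, 1025. arXiv:1806.08936.

Li, S., Xu, C., and Zhang, R. (2024). Polylogarithmic approximations for robust s-t path. In *Proceedings of ICALP*.

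Littlewood, J. E. (1953). *A Mathematician's Miscellany*. Methuen.

Makarychev, Y., Ovsiankin, M., and Tani, E. (2024). Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. In *Proceedings of ICALP*. arXiv:2404.17669.

Perny, P. and Spanjaard, O. (2003). An axiomatic approach to robustness in search problems with multiple scenarios. In *Proceedings of UAI*. arXiv:1212.2496.

Stewart, B. S. and White, C. C., III (1991). Multiobjective $A^*$. *Journal of the ACM*, 38(4).

Tsaggouris, G. and Zaroliagis, C. (2009). Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45(1).
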